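# Two-Fund Separation beyond Quadratic Utility under Moment Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Boyd showed that mean-variance investors who guard against a convex compact set of means and covariances all hold one risky fund, the tangency portfolio of the least favorable statistics. We determine when this fund serves other investors. We assume that only the set of moments is known, that there is a risk-free asset, and that the portfolio constraints form a convex cone. We consider monotone preferences that do not gain from randomization and satisfy a mild continuity condition. These include expected utility for every increasing utility function with at most quadratic growth, concave or not. For one period, an explicit inequality is necessary and sufficient for the least favorable statistics to give every such investor her optimal fund and her optimal value. The inequality holds whenever the set of possible distributions is closed under mixtures. With continuous trading and jumps allowed, convexity of the uncertainty set alone suffices: every such investor whose preferences are also closed and convex can do no better than to buy and hold one managed fund.

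## 1 Introduction

Two-fund separation says that investors with different tastes can all be served by the risk-free asset and one portfolio of risky assets. Tobin [23] proved it for mean-variance investors. For a known return distribution, Cass and Stiglitz [2] identified the utility functions that separate, and Ross [21] identified the distributions under which all risk-averse investors separate.

When the moments are uncertain, an investor may rank portfolios by their worst case, as in Gilboa and Schmeidler [8]. Kim and Boyd [12] proved that separation survives for quadratic (mean-variance) utility if the uncertainty set is convex and compact. They asked which other worst-case problems separate, and whether the result extends to dynamic settings.

Later work covers particular preferences or particular uncertainty sets. For known moments, Popescu [20] reduced worst-case expected utility to a function of the portfolio's mean and variance. Worst-case value-at-risk and several classes of positively homogeneous risk measures reduce to mean and standard deviation problems [7, 13, 17]. Piecewise linear concave utilities lead to conic programs [6, 15], and lower partial moments lead to closed-form rules, also over several periods [4, 19]. Mutual fund theorems under smooth ambiguity appear in [9, 22].

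In continuous time, Pham, Wei and Zhou [18] solved the robust mean-variance problem for diffusions. Neufeld and Nutz [16] treated logarithmic and power utility with jumps. Kim and Wong [11] recently handled a broad class of objectives for diffusions, with a trading rule that depends on the objective.

This paper gives a result of Ross's type for the Kim–Boyd model, with the shape of the return distribution left unrestricted. Its main results are the following.

- **One period.** We characterize the compact uncertainty sets whose least favorable statistics give the optimal fund and value for a whole class of preferences (Proposition 3). The class needs no concavity, smoothness or homogeneity. The characterization covers every set of distributions that is defined by its first two moments and closed under mixtures (Proposition 4).
- **Continuous trading.** For every convex compact uncertainty set, as in [12], all investors in this class who have closed convex preferences can buy and hold the same managed fund (Proposition 5). This remains optimal against competitors who are told the true model.

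The proofs use quadratic bounds for moment problems [10], Popescu's projection property [20], and a time change in the spirit of Bass [1]. The trading rule of the managed fund is the truncated mean-variance rule of [5, 3]. What is new is the characterization, and the optimality of one fund across preferences under joint uncertainty in means and covariances.

Section 2 reviews the quadratic case, Section 3 states the results, Section 4 gives an example, and Section 5 concludes. Proofs are in the appendix.

## 2 Two-fund separation with quadratic utility

### 2.1 Portfolios and least favorable statistics

Let $R\in\mathbf R^n$ be the vector of excess returns, with statistics $\theta=(\mu,\Sigma)$, its mean and covariance. A portfolio $x$ lists the amounts held in the risky assets, and the remaining wealth is risk-free. Its excess gain is $x^\top R$.

We require $x\in\mathcal K$, a closed convex cone. In the notation of [12], $\mathcal K$ is the closed cone generated by the admissible weights $\mathcal W$.

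The statistics lie in a nonempty compact set $\mathcal U\subset\mathbf R^n\times\mathbf S^n_{++}$. We assume that $\mathcal U$ is convex only where we say so. Define

$$S(\theta)=\max\{x^\top\mu \mid x\in\mathcal K,\ x^\top\Sigma x\le1\},\qquad g(x,\theta)=2x^\top\mu-x^\top\Sigma x .$$

Thus $S(\theta)$ is the best Sharpe ratio, or zero if none is positive, and $S(\theta)^2=\max_{x\in\mathcal K}g(x,\theta)$. Fix *least favorable statistics* $\theta^\star=(\mu^\star,\Sigma^\star)$ minimizing $S(\theta)$ over $\mathcal U$. We assume throughout that $S=S(\theta^\star)>0$.

### 2.2 The robust tangency portfolio

Let $x^\circ$ be the unique maximizer of $g(\cdot,\theta^\star)$ over $\mathcal K$. Up to scale, it is the tangency portfolio of $\theta^\star$. Its optimality conditions are

$$x^{\circ\top}\mu^\star=x^{\circ\top}\Sigma^\star x^\circ=S^2,\qquad x^\top\mu^\star\le x^\top\Sigma^\star x^\circ\quad(x\in\mathcal K).\tag{1}$$

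In this notation the theorem of Kim and Boyd reads as follows.

**Proposition 1** (Quadratic utility [12]). *If $\mathcal U$ is convex, then*

$$g(x^\circ,\theta)\ge S^2\quad\text{for all }\theta\in\mathcal U.\tag{2}$$

*For each $\gamma>0$, the unique maximizer of $\inf_{\theta\in\mathcal U}\big(x^\top\mu-\tfrac\gamma2x^\top\Sigma x\big)$ over $\mathcal K$ is $x^\circ/\gamma$.*

## 3 Two-fund separation with general preferences

### 3.1 Preferences

A preference $V$ assigns a value in $[-\infty,\infty)$ to each law on $\mathbf R$ with finite second moment. We write $V(Y)$ for the value of the law of $Y$, and $\|Y\|$ for the $L^2$ norm. Initial wealth is absorbed into $V$. We call $V$ *admissible* if it has two properties.

**(A1)** If $Y\le Y'$ almost surely, then $V(Y)\le V(Y')$.

**(A2)** For each real $v$, the set of laws $\mathcal N_v=\{\nu\mid V(\nu)<v\}$ is convex. If $\nu\in\mathcal N_v$ and $\nu'$ is any law with finite second moment, then $(1-\lambda)\nu+\lambda\nu'\in\mathcal N_v$ for all small $\lambda>0$.

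Thus a lottery between two unacceptable gains is unacceptable, and a small enough chance of something else does not rescue an unacceptable gain.

Every $V$ that is convex in the law satisfies (A2). Admissible preferences therefore include $\mathbf Eu(Y)$ for every nondecreasing $u$ with $u(y)\le C(1+y^2)$, such as S-shaped utilities and the probability of reaching a goal. They also include finite suprema of such functionals, for example negative conditional value-at-risk. Upper quantiles are admissible too.

Two examples play a special role:

$$V^0(Y)=-\mathbf E(1-Y)_+^2,\qquad V^\gamma(Y)=\sup_{c\in\mathbf R}\Big(c-\frac\gamma2\mathbf E(c-Y)_+^2\Big)-\frac1{2\gamma}\quad(\gamma>0).$$

The second is the monotone mean-variance preference of [14].

The worst-case value of a portfolio is

$$V_{\mathcal U}(x)=\inf\{V(x^\top R)\mid R\text{ has statistics in }\mathcal U\}.$$

We write $V_\theta$ when $\mathcal U=\{\theta\}$. Appendix A.2 shows that $V^\gamma_{\mathcal U}$ is exactly the objective in Proposition 1, so our setting contains that of Kim and Boyd.

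### 3.2 A necessary and sufficient condition

Put

$$\rho=\frac1{1+S^2},\qquad x^\star=\rho x^\circ,\qquad L(x,\theta)=(1-x^\top\mu)_+^2+x^\top\Sigma x .$$

The minimum of $L(\cdot,\theta)$ over $\mathcal K$ is $1/(1+S(\theta)^2)$. For $\theta=\theta^\star$ it is attained only at $x^\star$. Let

$$\hat\rho=\min_{x\in\mathcal K}\max_{\theta\in\mathcal U}L(x,\theta)\ \ge\ \rho,$$

and let $\hat x$ solve this strictly convex problem.

Preferences will enter only through a scalar problem that does not involve the assets:

$$\phi(c,p)=\inf\{V(Y)\mid\|c-Y\|\le c\sqrt p\},\qquad \Phi(p)=\sup_{c\ge0}\phi(c,p).$$

**Proposition 2** (Bounds for any uncertainty set). *Let $V$ be admissible. If $x\in\mathcal K$ and $L(x,\theta)\le p$ on $\mathcal U$, then $V_{\mathcal U}(cx)\ge\phi(c,p)$ for all $c\ge0$. For every $x\in\mathcal K$ there is $c\ge0$ with $\phi(c,\rho)\ge V_{\theta^\star}(x)$. Consequently,*

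$$\Phi(\hat\rho)\le\sup_{c\ge0}V_{\mathcal U}(c\hat x)\le\sup_{x\in\mathcal K}V_{\mathcal U}(x)\le\sup_{x\in\mathcal K}V_{\theta^\star}(x)=\Phi(\rho).\tag{3}$$

The bounds meet for every investor when the following *disc condition* holds:

$$(1-x^{\star\top}\mu)_+^2+x^{\star\top}\Sigma x^\star\le\rho\qquad\text{for all }(\mu,\Sigma)\in\mathcal U.\tag{4}$$

In the plane of risk and excess return, the disc with center $(0,1)$ and radius $\sqrt\rho$ is tangent to the capital market line of $\theta^\star$. Condition (4) says that every risk-return pair of $x^\star$ lies in this disc or directly above it.

Call $f\in\mathcal K$ a *common fund* if $\sup_{c\ge0}V_{\mathcal U}(cf)=\sup_{x\in\mathcal K}V_{\mathcal U}(x)$ for every admissible $V$.

A *neutral extension* is a market with one more asset that has the same least favorable Sharpe ratio $S$. Its cone is $\mathcal K\times\mathbf R$, and its uncertainty set is a compact subset of $\mathbf R^{n+1}\times\mathbf S^{n+1}_{++}$ that projects onto $\mathcal U$.

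**Proposition 3** (Two-fund separation for all admissible investors). *The following are equivalent.*

*(a) The disc condition (4) holds.*

*(b) For every admissible $V$,*

$$\sup_{c\ge0}V_{\mathcal U}(cx^\star)=\sup_{x\in\mathcal K}V_{\mathcal U}(x)=\sup_{x\in\mathcal K}V_{\theta^\star}(x).$$

*(c) For the single preference $V^0$, some $\theta\in\mathcal U$ satisfies $\sup_{x\in\mathcal K}V^0_{\mathcal U}(x)=\sup_{x\in\mathcal K}V^0_\theta(x)$.*

*If $\mathcal U$ is convex, these are also equivalent to:*

*(d) Every neutral extension has a common fund.*

*Under (a), each investor weakly prefers some multiple of $x^\star$ to any given portfolio. If $c$ maximizes $\phi(\cdot,\rho)$, then $cx^\star$ is optimal for her.*

Under (4), the allocation therefore has two steps. The fund $x^\star$ is computed from $\mathcal U$ and $\mathcal K$ alone, and the amount $c$ from $V$ and $S$ alone.

A fixed market can have a common fund without (4), for instance if it has one risky asset and short sales are forbidden. For convex $\mathcal U$, part (d) shows that such separation can be destroyed by adding one asset that leaves the least favorable Sharpe ratio unchanged.

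### 3.3 Uncertainty sets that separate

**Proposition 4.** *The disc condition holds in each of the following cases.*

*(i) The set of return distributions with statistics in $\mathcal U$ is closed under mixtures. Equivalently, $\{(\mu,\Sigma+\mu\mu^\top)\mid(\mu,\Sigma)\in\mathcal U\}$ is convex.*

*(ii) The set $\mathcal U$ is the product of a convex set of means and a convex set of covariances.*

*For any convex $\mathcal U$, we have $L(x^\star,\theta)\le\rho+\delta^2$ on $\mathcal U$, where $\delta=\max_{\mathcal U}|x^{\star\top}(\mu-\mu^\star)|$.*

Case (i) is the convexity of the set of priors in [8]. It covers any convex constraints on the first and second moments that define a compact $\mathcal U$ with positive definite covariances. Examples are the Gelbrich balls of [17] with small enough radius, and the sets of [6] with unrestricted support and a floor $\Sigma\succeq\epsilon I$. In these models one fund is optimal whatever the utility function.

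For a general convex set, Propositions 2 and 4 show that multiples of the Kim–Boyd fund secure $\Phi(\rho+\delta^2)$, while no portfolio secures more than $\Phi(\rho)$.

### 3.4 Continuous trading

With continuous trading, the term $\delta^2$ disappears. Fix a horizon $T>0$. A *model* is a filtered probability space, satisfying the usual conditions, with cumulative excess returns

$$X_t=\int_0^t\mu_s\,ds+M_t,\qquad\langle M\rangle_t=\int_0^t\Sigma_s\,ds .$$

Here $M$ is a càdlàg square-integrable martingale starting at zero, and $(\mu_s,\Sigma_s)$ is predictable with values in $\mathcal U$. Jumps and serial dependence are allowed.

A *strategy* assigns to each model a predictable $\mathcal K$-valued process $x_t$, with $\mathbf E\int_0^T|x_t|^2dt$ bounded uniformly over models. Its discounted gain is $G=\int_0^Tx_t^\top dX_t$. A strategy may depend on the model, which only enlarges the class of competitors.

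The *managed fund* uses observed returns alone. Its gain process solves

$$dF_t=(1-F_{t-})_+\,x^{\circ\top}dX_t,\qquad F_0=0.$$

It holds the Kim–Boyd portfolio in proportion to its shortfall from a unit target.

We need one more property, which expresses a taste for diversification.

**(A3)** On an atomless probability space, $\{Y\in L^2\mid V(Y)\ge v\}$ is closed and convex for each real $v$.

Expected utility with any nondecreasing, concave, upper semicontinuous $u$ satisfies (A1)–(A3). So do $V^\gamma$ and negative conditional value-at-risk.

**Proposition 5** (Buy-and-hold separation). *Let $\mathcal U$ be convex and let $V$ satisfy (A1)–(A3). For every strategy there is a constant $c\ge0$ such that*

$$\inf_{\rm models}V(G)\ \le\ \phi(c,e^{-S^2T})\ \le\ \inf_{\rm models}V(cF_T).$$

*Hence*

$$\sup_{\rm strategies}\ \inf_{\rm models}V(G)=\sup_{c\ge0}\ \inf_{\rm models}V(cF_T)=\Phi(e^{-S^2T}).$$

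The investor buys $c$ shares of the fund at time zero and never trades again. Her preferences affect only the number $c$.

## 4 Numerical example

### 4.1 Setup

There are two uncorrelated assets, and $\mathcal K=\mathbf R^2$. Two experts agree that asset 2 has mean $1/2$ and variance $1$. For asset 1, the first expert reports mean $1/2$ and variance $1$, and the second reports mean $1$ and variance $3$.

Give the second expert weight $\tau\in[0,1]$, so that asset 1 has mean $(1+\tau)/2$. Averaging the experts' *statistics* gives variance $1+2\tau$ and a convex set $\mathcal U_1$. Averaging their *distributions* gives variance $1+2\tau+\tau(1-\tau)/4$ and a set $\mathcal U_2$ that satisfies Proposition 4(i).

### 4.2 Results

For $\mathcal U_2$, the least favorable weight is $\tau=1/11$, with $\rho=388/581$ and $x^\star=(176,194)/581$. Indeed, this portfolio minimizes $L$ at $\tau=1/11$, and has $L=388/581$ for every $\tau$. It is a common fund.

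For $\mathcal U_1$, the least favorable weight is $\tau=0$, with $\rho=2/3$ and $x^\star=(1/3,1/3)$. Here $L(x^\star,\theta)=2/3+\tau^2/36$, so (4) fails.

The function $L$ is convex in $\theta$, so its maximum over $\mathcal U_1$ occurs at one of the two experts' statistics. Near $(176,194)/581$ the truncation in $L$ is inactive, and this maximum agrees with the one over $\mathcal U_2$. Convexity in $x$ then gives $\hat x=(176,194)/581$.

| Uncertainty set | Investor | Risky weights |
|---|---|---|
| $\mathcal U_1$, one period | $V^\gamma$ | $(1/2,\ 1/2)$ |
| $\mathcal U_1$, one period | $V^0$ | $(88/185,\ 97/185)$ |
| $\mathcal U_2$, one period | all with (A1), (A2) | $(88/185,\ 97/185)$ |
| $\mathcal U_1$, continuous trading | all with (A1)–(A3) | $(1/2,\ 1/2)$ |

The first two rows show that convexity of $\mathcal U$ does not suffice in one period. The loss from using $\hat x$ is small, however. The two ends of (3) are the values of markets with known squared Sharpe ratios $193/388\approx0.497$ and $0.5$.

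## 5 Conclusions

When only moments are known, the separation theorem of Kim and Boyd extends well beyond quadratic utility. In one period, the disc condition decides whether the least favorable statistics solve the problem of every admissible investor. With continuous trading, convexity of the uncertainty set is enough for all such investors with closed convex preferences.

The results rely on the shape of the distribution being unrestricted, and they do not address uncertainty within the normal family. If $u(y)/y^2\to-\infty$ as $y\to-\infty$, as for exponential utility, they hold with $c=0$, since the investor takes no risk. We have not determined whether (A3) can be dropped from Proposition 5.

## A Proofs

We write $\operatorname{sd}Y$ for the standard deviation, and $B(c,r)=\{Y\mid\|c-Y\|\le r\}$ for the ball around the constant $c$.

### A.1 Proofs of Propositions 1 and 4

Both proofs use the following standard argument. Let $f(x,\eta)$ be a quadratic in $x$ with positive definite Hessian, depending affinely on a parameter $\eta$ in a convex set. Suppose $\eta^\star$ maximizes $\min_{x\in\mathcal K}f(x,\eta)$, with value $a$ and minimizer $\bar x$. We claim that $f(\bar x,\eta)\le a$ for every $\eta$.

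Let $x_\epsilon$ be the minimizer for $(1-\epsilon)\eta^\star+\epsilon\eta$. Then

$$a\ge(1-\epsilon)f(x_\epsilon,\eta^\star)+\epsilon f(x_\epsilon,\eta)\ge(1-\epsilon)a+\epsilon f(x_\epsilon,\eta),$$

so $f(x_\epsilon,\eta)\le a$. Since $f(\cdot,\eta)$ is bounded below, the first inequality also gives $f(x_\epsilon,\eta^\star)\to a$ as $\epsilon\downarrow0$. Strong convexity yields $x_\epsilon\to\bar x$, which proves the claim.

For Proposition 1, take $f=-g$ and $\eta=\theta$ to get (2). The objective there equals $\inf_\theta g(\gamma x,\theta)/(2\gamma)$. It is at most $S^2/(2\gamma)$, with equality exactly when $\gamma x=x^\circ$.

For Proposition 4(i), take $f=(1-x^\top\mu)^2+x^\top\Sigma x$, which is affine in $\eta=(\mu,\Sigma+\mu\mu^\top)$. Its minimum over $\mathcal K$ is $1/(1+S(\theta)^2)$, so $\bar x=x^\star$ and $a=\rho$. Since $L\le f$, (4) follows.

For (ii), apply (2) to $(\mu,\Sigma^\star)$ and to $(\mu^\star,\Sigma)$. This shows that $x^\star$ has its smallest mean and largest variance at $\theta^\star$. Thus $L(x^\star,\theta)\le L(x^\star,\theta^\star)=\rho$.

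Finally, let $\mathcal U$ be convex, and let $m$ and $\sigma^2$ be the mean and variance of $x^\star$ at $\theta$. Inequality (2) reads $\sigma^2\le2\rho m-\rho(1-\rho)$. Hence

$$(1-m)^2+\sigma^2\le\rho+\big(m-(1-\rho)\big)^2.$$

Since $1-\rho=x^{\star\top}\mu^\star$, this is the last assertion. ∎

### A.2 Moment bounds

*Projection property* [20]. Let $x\ne0$, $m=x^\top\mu$ and $\sigma^2=x^\top\Sigma x$. Any $Y$ with mean $m$ and variance $\sigma^2$ equals $x^\top R$ for some $R$ with statistics $(\mu,\Sigma)$. Take

$$R=\mu+\Sigma x(Y-m)/\sigma^2+\varepsilon,$$

where $\varepsilon$ is independent, centered and normal, with covariance $\Sigma-\Sigma xx^\top\Sigma/\sigma^2$.

*Shortfall bound.* Since $(c-Y)_+\le|\max(c,m)-Y|$, we have

$$\mathbf E(c-Y)_+^2\le(c-m)_+^2+\sigma^2.\tag{5}$$

Consider the two-point law with mass $p$ at $m-\sigma\sqrt{(1-p)/p}$ and mass $1-p$ at $m+\sigma\sqrt{p/(1-p)}$. It approaches equality in (5) as $p\downarrow0$. Therefore

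$$V^0_{\mathcal U}(x)=-\max_{\theta\in\mathcal U}L(x,\theta).\tag{6}$$

Taking $c=m+1/\gamma$ in the definition of $V^\gamma$ and using (5) gives $V^\gamma(Y)\ge m-\gamma\sigma^2/2$. If $Y\le m+1/\gamma$, this $c$ is optimal and equality holds. The two-point law has this property for small $p$. So $V^\gamma_{\mathcal U}$ is the objective of Proposition 1.

**Lemma 1.** *Let $V$ be admissible, let $v$ be real with $V(0)<v$, and let $A=\{Y\mid V(Y)\ge v\}$. Suppose that $A$ contains every $Y$ with mean $m$ and standard deviation $\sigma>0$. Then one of the following holds:*

*(i) $A$ contains every $Y$ with $\mathbf EY\ge m$;*

*(ii) $A\supseteq B(c,r)$ for some $c>0$, where $r^2=(c-m)^2+\sigma^2$.*

*If $m\le s\sigma$ for some $s>0$, then $A\supseteq B(c,c/\sqrt{1+s^2})$ for some $c>0$.*

*Proof.* By (A2), the set $\{(\mathbf EY,\mathbf EY^2)\mid V(Y)<v\}$ is convex. It is nonempty and omits $(m,m^2+\sigma^2)$. Separation in $\mathbf R^2$ gives a nonzero polynomial

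$$q(y)=\beta(y-m)-\alpha(y^2-m^2-\sigma^2)$$

with $\mathbf Eq(Y)\le0$ whenever $V(Y)<v$.

Since $q$ has mean zero under $N(m,\sigma^2)$, it is positive at some point $y_0$. Suppose that a law in $\mathcal N_v$ had $\mathbf Eq=0$. Mixing it with a small mass at $y_0$ would, by (A2), give a law in $\mathcal N_v$ with $\mathbf Eq>0$. This is impossible, so

$$\mathbf Eq(Y)\ge0\ \Longrightarrow\ Y\in A.$$

By (A1), no constant $y\le0$ lies in $A$. Thus $q<0$ on $(-\infty,0]$, and $\alpha\ge0$. If $\alpha=0$, then $\beta>0$ and (i) holds. If $\alpha>0$, then $q(y)=\alpha(r^2-(c-y)^2)$ with $c=\beta/(2\alpha)$. Here $c>0$ because $q(c)>0$, so (ii) holds.

For the last statement, in case (i) any large $c$ works. In case (ii),

$$r^2\ge(c-s\sigma)_+^2+\sigma^2\ge c^2/(1+s^2).\qquad∎$$

### A.3 Proofs of Propositions 2 and 3

*Proposition 2.* Suppose $L(x,\cdot)\le p$ on $\mathcal U$. By (5), the variable $\min(cx^\top R,c)$ lies in $B(c,c\sqrt p)$ whenever $R$ has statistics in $\mathcal U$. By (A1), $V_{\mathcal U}(cx)\ge\phi(c,p)$.

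Now fix $x\in\mathcal K$ and put $v=V_{\theta^\star}(x)$. If $v\le V(0)$, take $c=0$. Otherwise $v$ is real and $x\neq0$. By the projection property, $V(Y)\ge v$ for every $Y$ with the mean $m$ and standard deviation $\sigma$ that $x$ has at $\theta^\star$. Since $m\le S\sigma$, Lemma 1 gives $c$ with $\phi(c,\rho)\ge v$.

These two facts give (3). For its final equality, apply the first fact to $x^\star$ and the uncertainty set $\{\theta^\star\}$. ∎

*Proposition 3.* Condition (4) is equivalent to $\hat\rho=\rho$. Indeed, if $\hat\rho=\rho$, then $\hat x$ minimizes $L(\cdot,\theta^\star)$, so $\hat x=x^\star$. The converse is immediate.

Proposition 2 now shows that (a) implies (b) and the final assertions. Clearly (b) implies (c). By (6), statement (c) says that $\hat\rho=1/(1+S(\theta)^2)$ for some $\theta\in\mathcal U$. This is at most $\rho$, so (a) follows.

Assume (a). In a neutral extension, $(x^\star,0)$ has $L\le\rho$ under all statistics, and $\rho$ is unchanged. So $\hat\rho=\rho$ there too, and a common fund exists. Thus (d) holds.

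Conversely, let $\mathcal U$ be convex and $\hat\rho>\rho$. Choose $a\in(0,S)$ with $1/(1+a^2)<\hat\rho$. Add an asset with mean $a$, variance $1$, and any vector $k$ of covariances with the old assets such that

$$k^\top\Sigma^{-1}k\le a^2/S^2 .$$

The resulting uncertainty set is compact and convex, since $k^\top\Sigma^{-1}k$ is jointly convex. Its covariance matrices are positive definite because $a<S$.

The choice $k^\star=(a/S^2)\Sigma^\star x^\circ$ is allowed at $\theta^\star$, and satisfies $k^{\star\top}x^\circ=a$. With (1), this shows that $(x^\circ,0)$ maximizes $g$ at these extended statistics, with value $S^2$. An added asset cannot lower any $S(\theta)$, so the extension is neutral.

By Proposition 1, the investor $V^\gamma$ has the unique optimum $(x^\circ,0)/\gamma$. Her objective attains its maximum on every ray, so a common fund must be a positive multiple of $(x^\circ,0)$. By (6), such a fund gives the investor $V^0$ at most $-\hat\rho$. Holding $a/(1+a^2)$ of the new asset alone gives her $-1/(1+a^2)>-\hat\rho$. So no common fund exists, and (d) fails. ∎

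### A.4 Two lemmas for continuous trading

Fix an atomless probability space $\Omega$, and let $\mathcal Z=\{Z\in L^2(\Omega)\mid Z\ge0,\ \mathbf EZ=1\}$. The first lemma finds a pricing kernel, with nearly prescribed volatility, under which all acceptable gains have a positive price.

**Lemma 2.** *Let $V$ satisfy (A1)–(A3), let $v$ be real, and let $s_*>0$. Suppose $A=\{Y\in L^2(\Omega)\mid V(Y)\ge v\}$ is nonempty and contains no ball $B(c,c/\sqrt{1+s_*^2})$ with $c\ge0$. Put $h(Z)=\inf_{Y\in A}\mathbf E[ZY]$. Then $h$ is bounded above on $\mathcal Z$, and for every $C>0$ there is $Z\in\mathcal Z$ with*

$$h(Z)>C\,|\operatorname{sd}Z-s_*|.$$

*Proof.* Averages of independent copies of $Y\in A$ lie in $A$ and converge to $\mathbf EY$, so $\mathbf EY\in A$. Since $A$ is closed and monotone and omits $0$, it contains a least constant $c_0>0$. Thus $h(1)=c_0$, and $h\le c_0$ on $\mathcal Z$.

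By the separation theorem and (A1), each $Y\notin A$ satisfies $\mathbf E[ZY]<h(Z)$ for some $Z\in\mathcal Z$. Define the lower semicontinuous function

$$b(\sigma)=\sup_{Z\in\mathcal Z}\big(h(Z)+\sigma\operatorname{sd}Z\big),\qquad\sigma\ge0 .$$

The minimum of $\mathbf E[ZY]$ over $Y$ with mean $m$ and standard deviation $\sigma$ is $m-\sigma\operatorname{sd}Z$. Hence

$$A\text{ contains all }Y\text{ with mean }m\text{ and standard deviation }\sigma\iff m\ge b(\sigma).\tag{7}$$

By Lemma 1, $b(\sigma)>s_*\sigma$ for $\sigma>0$. Also $b(0)=c_0$. So $b(\sigma)-s_*\sigma$ attains a minimum $\eta\in(0,c_0]$ on $[0,C]$, at some point $\sigma_0$.

*Case $\sigma_0=0$.* For small $\sigma>0$ we have $b(\sigma)\ge c_0+s_*\sigma$. Choose $Z\in\mathcal Z$ with

$$h(Z)+\sigma\operatorname{sd}Z>c_0+\sigma(s_*-\sigma).$$

Since $h(Z)\le c_0$, we get $\operatorname{sd}Z>s_*-\sigma>0$. Put $\lambda=(s_*-\sigma)/\operatorname{sd}Z$ and $Z'=1-\lambda+\lambda Z\in\mathcal Z$. Then $\operatorname{sd}Z'=s_*-\sigma$, and concavity of $h$ gives

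$$h(Z')\ge c_0-\lambda\sigma\operatorname{sd}Z\ge c_0-\sigma s_* .$$

This exceeds $C\sigma$ for small $\sigma$, as required.

*Case $\sigma_0>0$.* Put $m=b(\sigma_0)$ and apply Lemma 1. Alternative (i) would put a forbidden ball in $A$. So $B(c,r)\subseteq A$ with $r^2=(c-m)^2+\sigma_0^2$. By (7),

$$b(\sigma)\le\psi(\sigma):=c-\sqrt{r^2-\sigma^2},\qquad0\le\sigma\le r.$$

At $\sigma_0$ this reads $m\le c-|c-m|$. Hence $c\ge m$ and $\psi(\sigma_0)=b(\sigma_0)$. It follows that $\sigma_0$ minimizes $\psi(\sigma)-s_*\sigma$ on $[0,\min(C,r)]$.

The left derivative of $\psi$ at $r$ is $+\infty$, so $\sigma_0<r$ and $c>m$. The slope $s=\psi'(\sigma_0)=\sigma_0/(c-m)$ is at most $s_*$, with equality if $\sigma_0<C$. In either case,

$$\sigma_0(s_*-s)=C|s_*-s|.\tag{8}$$

For $\epsilon>0$, (7) gives $Y_\epsilon\notin A$ with mean $m-\epsilon$ and standard deviation $\sigma_0$. Choose $Z_\epsilon\in\mathcal Z$ separating it from $A$. Since $B(c,r)\subseteq A$,

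$$\mathbf E[Z_\epsilon Y_\epsilon]<h(Z_\epsilon)\le c-r\|Z_\epsilon\|.$$

Thus $\mathbf E[Z_\epsilon(c-Y_\epsilon)]>r\|Z_\epsilon\|$, while $\|c-Y_\epsilon\|\to r$ as $\epsilon\downarrow0$. Expanding the square shows that

$$\Big\|\frac{Z_\epsilon}{\|Z_\epsilon\|}-\frac{c-Y_\epsilon}{r}\Big\|\to0 .$$

Taking means gives $\|Z_\epsilon\|\to r/(c-m)$, that is, $\operatorname{sd}Z_\epsilon\to s$. Finally, by (8),

$$h(Z_\epsilon)>m-\epsilon-\sigma_0\operatorname{sd}Z_\epsilon\ \longrightarrow\ m-\sigma_0s=\eta+C|s_*-s|.$$

Since $\eta>0$, any small $\epsilon$ gives the result. ∎

The second lemma realizes a pricing kernel with a constant rate of relative variance.

**Lemma 3.** *Let $Z>0$ take finitely many values, with $\mathbf EZ=1$ and $\mathbf EZ^2=e^{\kappa^2T}$, where $\kappa>0$. On some filtered space there are a bounded càdlàg martingale $(Z_t)$ and a square-integrable martingale $N$ such that $Z_T$ has the law of $Z$ and*

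$$Z_0=1,\qquad dZ_t=-\kappa Z_{t-}\,dN_t,\qquad\langle N\rangle_t=t.$$

*Proof.* Realize $Z$ as a function of a Brownian motion at time $1$, with augmented filtration $(\mathcal B_u)$. The martingales $p_u=\mathbf E[Z\mid\mathcal B_u]$ and $q_u=\mathbf E[Z^2\mid\mathcal B_u]$ are continuous, bounded, and bounded away from zero. The process $\ell_u=\log(q_u/p_u^2)$ is continuous, with $\ell_0=\kappa^2T$ and $\ell_1=0$. Define

$$\tau_t=\inf\{u\mid\ell_u<\kappa^2(T-t)\}\wedge1 .$$

These stopping times are nondecreasing and right-continuous in $t$. They satisfy $\ell_{\tau_t}=\kappa^2(T-t)$ and $\tau_T=1$.

Put $Z_t=p_{\tau_t}$, with filtration $(\mathcal B_{\tau_t})$. By optional stopping, both $Z_t$ and $q_{\tau_t}=e^{\kappa^2(T-t)}Z_t^2$ are martingales. In particular $\mathbf EZ_0=\mathbf EZ_0^2=1$, so $Z_0=1$.

Integration by parts shows that $Z_t^2-\kappa^2\int_0^tZ_s^2\,ds$ is a martingale. So $d\langle Z\rangle_t=\kappa^2Z_t^2\,dt$, and we may take $N=-\kappa^{-1}\int dZ/Z_-$. ∎

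### A.5 Proof of Proposition 5

*The guarantee of the fund.* In any model, let $H=x^{\circ\top}X$, and let $\mathcal E$ be the stochastic exponential of $-H$. The process $1-F$ agrees with $\mathcal E$ up to and including the first jump with $\Delta H\ge1$. From that time on it is constant and nonpositive. Hence $(1-F)_+\le|\mathcal E|$.

Itô's formula gives $d\mathcal E_t^2=\mathcal E_{t-}^2(-2\,dH_t+d[H]_t)$. The drift of this process is $-\mathcal E_{t-}^2\,g(x^\circ,(\mu_t,\Sigma_t))\,dt$. By (2), $e^{S^2t}\mathcal E_t^2$ is a nonnegative local supermartingale, so

$$\mathbf E(1-F_t)_+^2\le e^{-S^2t}.$$

Thus holding $c$ shares of the fund is a strategy, and $\min(cF_T,c)\in B(c,ce^{-S^2T/2})$. By (A1), $V(cF_T)\ge\phi(c,e^{-S^2T})$ in every model.

*No strategy does better.* Fix a strategy and put $v=\inf_{\rm models}V(G)$. We may assume that $v$ is real. Let $A=\{Y\in L^2(\Omega)\mid V(Y)\ge v\}$, which is nonempty, and let $s_*=(e^{S^2T}-1)^{1/2}$. We must show that $A$ contains a ball $B(c,c/\sqrt{1+s_*^2})$ with $c\geq0$. Suppose that it does not.

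Take any finite-valued, strictly positive $Z\in\mathcal Z$ with $|\operatorname{sd}Z-s_*|<s_*/2$. Define $\kappa>0$ by $\mathbf EZ^2=e^{\kappa^2T}$, and take $(Z_t)$ and $N$ from Lemma 3.

Put $w=x^\circ/S$, so that $w^\top\Sigma^\star w=1$. Add an independent Brownian motion $W$, and define

$$X_t=\mu^\star t+\Sigma^\star w\,N_t+(\Sigma^\star-\Sigma^\star ww^\top\Sigma^\star)^{1/2}W_t .$$

This is a model with constant statistics $\theta^\star$. Its martingale part satisfies $d\langle Z,M\rangle_t=-\kappa Z_{t-}\Sigma^\star w\,dt$. In this model, (1) gives

$$\mathbf E[Z_TG]=\mathbf E\int_0^TZ_t\,x_t^\top(\mu^\star-\kappa\Sigma^\star w)\,dt\le|S-\kappa|\;\mathbf E\int_0^TZ_t\,|x_t^\top\Sigma^\star w|\,dt .$$

On the chosen range, $\kappa$ is a Lipschitz function of $\operatorname{sd}Z$ that equals $S$ at $s_*$, and $\|Z_t\|\le\|Z\|$ is uniformly bounded. By Cauchy–Schwarz and the uniform bound on the strategy, there are constants $C_1,C_2$, independent of $Z$, with

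$$\mathbf E[Z_TG]\le C_1|\operatorname{sd}Z-s_*|,\qquad\|G\|\le C_2.\tag{9}$$

Apply Lemma 2 with $C>C_1$ so large that $\sup_{\mathcal Z}h<Cs_*/2$. It gives $\tilde Z\in\mathcal Z$ with $h(\tilde Z)>C|\operatorname{sd}\tilde Z-s_*|$, and therefore $|\operatorname{sd}\tilde Z-s_*|<s_*/2$.

Approximate $\tilde Z$ in $L^2$ by a finite-valued, strictly positive $Z\in\mathcal Z$. If the approximation is close enough, then $|\operatorname{sd}Z-s_*|<s_*/2$, and

$$\mathbf E[ZY]\ge h(\tilde Z)-C_2\|Z-\tilde Z\|>C|\operatorname{sd}Z-s_*|\tag{10}$$

for all $Y\in A$ with $\|Y\|\le C_2$.

Construct the model above from this $Z$. The level sets of $Z$ are atomless, so there is $Y$ on $\Omega$ such that $(Z,Y)$ has the law of $(Z_T,G)$. Then $V(Y)=V(G)\ge v$ and $\|Y\|\le C_2$, so (10) applies. This contradicts (9).

Hence $\phi(c,e^{-S^2T})\ge v$ for some $c\ge0$. Together with the guarantee of the fund, this proves the proposition. ∎
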